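# Selecting Preferred Weak Models under Churn: Priority Orders Are Worst-Case Optimal for Flexible P2P Supply Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A P2P deductive database in the sense of Caroprese and Zumpano may have many preferred weak models, and its peers may come and go. To act on one model, the system can use a *selection*: a rule that picks a preferred model as a function of the peers online, possibly with a random seed fixed in advance. This paper asks how many imports a selection must revise when one peer joins or leaves.

The question is answered for *flexible supply systems*, which extend the running example of the framework. A buyer imports one offer for each of $N$ devices under denial constraints, and every vendor peer can always fit the offers chosen for the other devices. A protocol with memory therefore revises at most one device per event. The following results hold under each of the Max, Min and Max-Min Weak Model Semantics.

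(i) For every hypergraph of constraint scopes, the optimal expected cost, in the worst case over the data, is exactly the guarantee of the best random priority order on the devices. It is $(N+1)/2$ for the complete graph and $2^{\Theta(D)}$ for the worst graphs of degree $D$.

(ii) With binary constraints, data of size $2^{O(\log^4N)}$ can force every selection to revise $\Omega(N)$ devices.

(iii) On these hard systems, the uniform distribution over the preferred models moves by only slightly more than one device in earth mover's distance.

## 1 Introduction

In the framework of Caroprese and Zumpano (2019), a peer imports data through two kinds of rules. Maximal mapping rules import as much as consistency permits, and minimal mapping rules import as little as consistency requires. The result is a set of preferred weak models.

The authors regard the arbitrary arrival and departure of peers, or *churn*, as the defining trait of P2P systems. They give it as their reason for not imposing a preference ordering in advance, in contrast to Bikakis et al. (2011). They also seek a deterministic semantics, and propose a three-valued one that leaves disputed atoms undefined. A peer that has to place an order, however, needs one actual model.

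This suggests a question. *Can one preferred model be designated for each state of the network so that churn changes it little? In particular, is anything gained by avoiding priority orders?*

**Example 1.** A buyer needs a laptop, a dock and a monitor, each sold in several versions by vendor peers. The dock must be compatible with the other two devices. Suppose the buyer chooses in the order laptop, dock, monitor, always taking the first compatible offer. The departure of a laptop vendor may then change the dock, and through it the monitor. If the dock is chosen last, no event affects more than two devices. □

Such cascades look like an artifact of choosing in order. The next example shows that some disturbance is unavoidable even when every vendor can adapt to all the others.

**Example 2.** Each device $v$ in a set $V$ of size $N$ has two vendors $(v,0)$ and $(v,1)$. Vendor $(v,b)$ has an offer $(v,b,w)$ for every $w\in\{0,1\}^{V\setminus\{v\}}$. Offers $(u,b,w)$ and $(v,b',w')$ are compatible when $w_v\oplus w'_u=b\wedge b'$. An arriving vendor can always match the current choices.

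Take any rule that picks compatible offers as a function of the vendors online. Fix $u$, $v$ and one vendor for every other device. Let $\alpha(b)$ be the bit $w_v$ picked from $(u,b)$ when $v$ has no vendor, and define $\beta(b')$ symmetrically.

The four equations $\alpha(b)\oplus\beta(b')=b\wedge b'$ cannot all hold; this is the observation behind the inequality of Clauser et al. (1969). So in one of the four states, the departure of one of the two vendors changes the other's offer. Summing over pairs, a departure changes at least $1+(N-1)/8$ devices on average. □

Example 2 concerns only devices that share a constraint. We show that, on suitable data, *entire cascades* are unavoidable.

**Contributions.** All results except the last concern flexible supply systems and hold for the three semantics.

- For every hypergraph of constraint scopes, there are data on which every selection, at almost every state with one vendor per device, revises everything that some priority order could revise (Theorem 1).
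- This gives the exact worst-case cost for every hypergraph, with and without a random seed (Theorem 2). For binary constraints it can be exponential in the degree (Theorem 3).
- Linear cost is already forced by binary constraints and data of quasi-polynomial size (Theorem 4).
- On these hard systems the uniform distribution over preferred models is stable (Proposition 3).
- Under the Max semantics, if flexibility is dropped and constraints may have unbounded arity, linear cost is forced even by peers holding a single fact (Proposition 4).

**Structure of the paper.** Section 2 recalls weak models, and Section 3 defines supply systems. Section 4 characterizes the optimal cost, and Section 5 estimates it. Section 6 discusses two variants, Section 7 reviews related works, and Section 8 concludes.

## 2 Background

A *P2P system* is a set of peers. Peer $i$ has facts, standard rules, integrity constraints and mapping rules over atoms $i{:}p(X)$. A mapping rule is *maximal*, written $A\leftharpoonup\mathcal B$, or *minimal*, written $A\leftharpoondown\mathcal B$. Its body belongs to another peer.

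Given an interpretation $M$, ground the system and take the usual reduct: delete each rule or constraint containing $not\ A$ with $A\in M$, and erase the remaining negative literals. Then delete the mapping rules whose head is not in $M$, and read the others as standard rules. $M$ is a *weak model* if it is the unique minimal model of the resulting program.

Let $M^+$ and $M^-$ be the sets of atoms of $M$ defined by maximal and by minimal mapping rules. A weak model $M$ is *preferred* if there is no weak model $M'$ such that

- $M'^+\supsetneq M^+$, or
- $M'^+=M^+$ and $M'^-\subsetneq M^-$.

This is the Max-Min Weak Model Semantics. When only one kind of mapping rule occurs, it is the Max or the Min Weak Model Semantics.

Logarithms are in base 2.

## 3 Supply Systems

Let $H=(V,E)$ be a hypergraph with $N\ge2$ vertices, called *devices*, and at least one edge. The edges are called *scopes*. Every scope has at least two devices, the largest has $r$, and $D$ is the largest number of scopes containing one device.

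**Definition 1 [Catalogue].** A *catalogue* over $H$ gives each device its own finite set of *vendors*, and each vendor its own finite nonempty set of *offers*. For $e\in E$, an *$e$-tuple* consists of one offer for each device in $e$. The catalogue declares each such tuple *allowed* or *forbidden*. Its *size* is the number of offers and forbidden tuples. □

A *configuration* $S$ is a set of vendors, those currently online. A device is *served* if it has a vendor in $S$. A *partial plan* for $S$ assigns offers of online vendors to some devices and contains no forbidden tuple. It is a *plan* if it covers all served devices. Unassigned devices have the value $\bot$.

**Definition 2 [Flexibility].** Let $y$ assign offers to some devices other than $v$. An offer $o$ for $v$ *fits* $y$ if it forms no forbidden tuple with offers of $y$. A catalogue is *flexible* if, for all such $v$ and $y$, every vendor of $v$ has an offer that fits $y$. □

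In a flexible catalogue, when a vendor joins or leaves, any plan can be updated by changing only that vendor's device.

**Definition 3 [Supply System].** Each vendor $j\in S$ of a device $v$ is a peer with a fact $j{:}\mathit{offer}(o,v)$ for each of its offers $o$. Peer 1, the buyer, stores the forbidden $k$-tuples in a relation $\mathit{clash}_k$. It has the constraints

$$\leftarrow 1{:}\mathit{supply}(X,Y),\ 1{:}\mathit{supply}(X',Y),\ X\ne X'$$

$$\leftarrow 1{:}\mathit{clash}_k(X_1,\dots,X_k),\ 1{:}\mathit{supply}(X_1,Y_1),\dots,1{:}\mathit{supply}(X_k,Y_k)\qquad(2\le k\le r).$$

There are three versions of the system.

- $PS_{max}(S)$ has the rules $1{:}\mathit{supply}(X,Y)\leftharpoonup j{:}\mathit{offer}(X,Y)$ for $j\in S$.
- $PS_{min}(S)$ has the same rules with $\leftharpoondown$. It also has a fact $1{:}\mathit{order}(v)$ for each served device $v$, together with
$$1{:}\mathit{available}(Y)\leftarrow1{:}\mathit{supply}(X,Y),\qquad \leftarrow1{:}\mathit{order}(Y),\ not\ 1{:}\mathit{available}(Y).$$
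- $PS_{mm}(S)$ is $PS_{min}(S)$ with the order facts replaced by the rule $1{:}\mathit{order}(Y)\leftharpoonup2{:}\mathit{shopping}(Y)$, where peer 2 lists all devices. □

The system $PS_{mm}$ is the running example of Caroprese and Zumpano with denial constraints added. The system $PS_{max}$ uses neither negation nor standard rules.

**Proposition 1.** *For a flexible catalogue, the preferred weak models of each of the three systems correspond bijectively, through their supply atoms, to the plans for $S$.*

**Proof.** By flexibility, every partial plan extends to a plan. The weak models of $PS_{max}(S)$ correspond to the partial plans, so the maximal ones correspond to the plans.

The weak models of $PS_{min}(S)$ correspond to the plans. Distinct plans are incomparable under inclusion, so all are preferred.

A weak model of $PS_{mm}(S)$ consists of a partial plan and a set of orders contained in its domain. Since a plan exists, the set of all served devices is the greatest attainable set of orders. The weak models attaining it correspond to the plans, which are again incomparable. □

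## 4 Selections for Supply Systems

By Proposition 1, the three semantics can be treated together.

**Definition 4 [Selection and Cost].** A *deterministic selection* $f$ maps every configuration $S$ to a plan $f(S)$ for $S$. For $j\in S$, let

$$\Delta_f(S,j)=\{v\in V: f(S)_v\ne f(S\setminus\{j\})_v\}.$$

A *selection* is a probability distribution over deterministic selections. Its *cost* is $\max_{S,\,j\in S}\mathbb E_f|\Delta_f(S,j)|$. □

The random choice of $f$ is the seed. Arrivals compare the same pairs of configurations as departures, so they are covered too. A selection may know the whole catalogue and use unlimited computation.

### 4.1 Priority Selections

An *orientation* $O$ of $H$ chooses a *head* in each scope and draws an arc to the head from every other device of that scope. Let $R_O(a)$ be the set of devices reachable from $a$, including $a$. Let $R^\ell_O(a)$ be the set reachable by at most $\ell$ arcs.

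A linear order $\prec$ on $V$ induces the orientation in which each head is the last device of its scope. We write $R_\prec$ for its reachability sets.

**Definition 5 [Reach].** With $\mu$ ranging over the distributions on linear orders of $V$, let

$$\rho(H)=\min_\mu\max_{a\in V}\mathbb E_{\prec\sim\mu}|R_\prec(a)|,\qquad \rho_0(H)=\min_\prec\max_{a\in V}|R_\prec(a)|.\qquad\Box$$

Fix an enumeration of the offers. The *priority selection* $f_\prec$ visits the served devices in the order $\prec$. It gives each one the first online offer that fits the earlier choices.

**Proposition 2.** *In a flexible catalogue, if $j\in S$ is a vendor of $a$, then $\Delta_{f_\prec}(S,j)\subseteq R_\prec(a)$.*

**Proof.** The value of $v$ depends only on the online vendors of $v$ and on the values of the devices with an arc to $v$. If $v\notin R_\prec(a)$, then $v\neq a$ and those devices are also outside $R_\prec(a)$. Induction along $\prec$ shows that the value of $v$ is unchanged. □

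**Lemma 1.** *For every orientation $O$ there is a linear order $\prec$ with $R_\prec(a)\subseteq R_O(a)$ for all $a$.*

**Proof.** List the strongly connected components of $O$ in topological order, and order each component arbitrarily. Consider a scope with head $h$ in $O$ and last device $z$. In $O$ the device $z$ reaches $h$, and $h\preceq z$, so the two lie in the same component. Every device of the scope therefore reaches $z$ in $O$. □

### 4.2 A Hard Catalogue

We construct a catalogue in which compatible offers are plentiful overall but scarce inside every small set of offers.

Fix an integer $1\le\ell\le N$ and a real $0<\eta\le1$. Put

$$B=\lceil N^r/\eta\rceil,\qquad \Gamma=B^{16},\qquad Q=\Gamma^{\ell+1},\qquad s=rQ^r,$$

$$p=\frac1{2s^r},\qquad q=p^{-(D+1)},\qquad K=\lceil\log(8|E|NQq)\rceil.$$

We have $B\ge4$, and each of $N^r$, $r$, $\ell$, $D$ and $|E|$ is at most $B$. Since $\log(1/p)\le2r^2\log Q$,

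$$\log(Qq)\le160\,Dr^2\ell\log B\le80B^5,\qquad\text{and hence}\qquad K\le 81B^5\le B^9.\tag{1}$$

**Lemma 2.** *There is a catalogue over $H$, with $Q$ vendors per device and $q$ offers per vendor, that has the following properties.*

*(a) Let $y$ assign offers to some devices other than $v$. Let $d$ be the number of scopes containing $v$ whose other devices are all assigned. Then every vendor of $v$ has between $(1-1/\Gamma)qp^d$ and $(1+1/\Gamma)qp^d$ offers that fit $y$. In particular, the catalogue is flexible.*

*(b) For every scope $e$ and every family of at most $Q^r$ allowed $e$-tuples, each tuple can be assigned to one of its offers, called its owner, so that no offer owns more than $K$ tuples.*

**Proof.** Allow each tuple independently with probability $p$.

(a) For a given vendor and a given $y$, the number of fitting offers is binomial with mean $qp^d\ge1/p\ge\Gamma^8$. By the Chernoff bound, it falls outside the stated interval with probability at most $2e^{-\Gamma^6/3}$.

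Only the devices sharing a scope with $v$ matter. The number of cases is therefore at most

$$NQ(Qq+1)^{rD}\le2^{K(1+B^2)}\le2^\Gamma.$$

So (a) fails with probability less than $1/2$.

(b) A set of $w\le s$ offers contains at most $s^r$ $e$-tuples. The probability that at least $Kw$ of them are allowed is at most $(s^rp)^{Kw}=2^{-Kw}$. Summing over scopes and nonempty sets gives at most

$$|E|\sum_{w\ge1}(NQq\,2^{-K})^w\le1/7.$$

Outside this event, every subfamily $\mathcal T$ of a family as in (b) involves at least $|\mathcal T|/K$ offers, because it involves at most $s$. Hall's theorem, applied with $K$ copies of each offer, gives the owners.

Since $1/2+1/7<1$, some catalogue has both properties. □

Fix this catalogue and a deterministic selection $f$. A configuration is *full* if it has exactly one vendor per device, so the full configurations form the set $[Q]^V$. For a full configuration $c$, write $c_a$ for its vendor of $a$. The *$a$-line* through $c$ consists of the $Q$ full configurations that agree with $c$ outside $a$. Define

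$$\nu_a(v,c)=\#\{c'\text{ on the }a\text{-line through }c:\ f(c')_v=f(c)_v\}.$$

A small value means that the offer selected for $v$ depends strongly on the vendor of $a$. Different vendors have different offers, so $\nu_a(a,c)=1$.

Call $h\in e$ a *follower* of the scope $e$ at $c$ if

$$\nu_a(h,c)\le\Gamma\,\nu_a(v,c)\qquad\text{for all }v\in e\text{ and all }a\in V.\tag{2}$$

Thus a follower inherits, up to the factor $\Gamma$, every dependence of every device in the scope. This includes dependences on distant devices.

**Lemma 3.** *For each scope $e$, the fraction of full configurations at which $e$ has no follower is at most $N^rrK/\Gamma$.*

**Proof.** If $e$ has no follower at $c$, there is a family $(a_h)_{h\in e}$ of devices such that

$$\nu_{a_h}(h,c)>\Gamma\min_{v\in e}\nu_{a_h}(v,c)\qquad\text{for every }h\in e.\tag{3}$$

There are at most $N^r$ families. Fix one, and call $c$ *bad* if it satisfies (3). It suffices to bound the fraction of bad configurations by $rK/\Gamma$.

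Fix the vendors of all devices outside $\{a_h:h\in e\}$. This leaves a block $C$ of at most $Q^r$ full configurations. The $e$-tuples selected on $C$ are allowed, so we can give them owners by Lemma 2(b). Say that $c\in C$ has *type* $h$ if its tuple is owned by the offer $f(c)_h$.

Fix $h\in e$ and an $a_h$-line $\Lambda\subseteq C$. Consider an offer $o$ that is selected for $h$ exactly $k_o$ times on $\Lambda$. Suppose that $c\in\Lambda$ is bad, has type $h$, and has $f(c)_h=o$. By (3), some offer in its tuple is selected fewer than $k_o/\Gamma$ times on $\Lambda$. The same is then true of the tuple itself.

Since $o$ owns at most $K$ tuples, there are at most $Kk_o/\Gamma$ such configurations $c$. Summing over $o$, the line has at most $KQ/\Gamma$ bad configurations of type $h$.

The $a_h$-lines partition $C$, and there are at most $r$ types. So at most a fraction $rK/\Gamma$ of each block is bad. □

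### 4.3 A Characterization of the Optimal Cost

**Theorem 1 [Hidden Priority Order].** *For every $H$, every $1\le\ell\le N$ and every $0<\eta\le1$, there is a flexible catalogue over $H$ of size $2^{O(Dr^4\ell\log(N/\eta))}$ with the following property. For every deterministic selection $f$ and all but a fraction $\eta$ of the full configurations $c$, there is an orientation $O$ such that*

$$R^\ell_O(a)\subseteq\Delta_f(c,c_a)\qquad\text{for all }a\in V.$$

*If $\ell=N$, the orientation can be taken to be induced by a linear order, which may depend on $f$ and $c$.*

**Proof.** Take the catalogue of Lemma 2. Its size is at most $NQq+|E|(Qq)^r$, so the size bound follows from (1).

Call $c$ *exceptional for $(a,v)$* if $\nu_a(v,c)\le Q/\Gamma$ and yet $v\notin\Delta_f(c,c_a)$. Along an $a$-line, the configuration $c\setminus\{c_a\}$ does not vary. All configurations of the line that are exceptional for $(a,v)$ therefore select the same offer for $v$. By the bound on $\nu_a(v,c)$, there are at most $Q/\Gamma$ of them.

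Discard the configurations that are exceptional for some pair, and those at which some scope has no follower. By Lemma 3 and (1), the discarded fraction is at most

$$\frac{N^2+|E|N^rrK}{\Gamma}\le\frac{B+B^{12}}{B^{16}}\le\eta.$$

At a remaining configuration $c$, orient each scope toward a follower. Let $v\in R_O^\ell(a)$. Applying (2) along a path of at most $\ell$ arcs from $a$ to $v$ gives

$$\nu_a(v,c)\le\Gamma^\ell\,\nu_a(a,c)=Q/\Gamma.$$

Since $c$ is not exceptional, $v\in\Delta_f(c,c_a)$.

For $\ell=N$ we have $R^\ell_O=R_O$, and Lemma 1 supplies the linear order. □

Proposition 2 says that a priority selection changes *at most* the reachable devices. Theorem 1 says that, on this catalogue, every selection changes *at least* those of some order at almost every full configuration.

**Theorem 2 [Optimal Cost].** *For every $H$, with $\mathcal C$ ranging over the flexible catalogues over $H$,*

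$$\sup_{\mathcal C}\ \min_{\text{selections}}\mathrm{cost}=\rho(H),\qquad \max_{\mathcal C}\ \min_{\text{deterministic selections}}\mathrm{cost}=\rho_0(H).$$

**Proof.** The upper bounds follow from Proposition 2.

For the lower bounds, apply Theorem 1 with $\ell=N$ and $\eta<1$. For a deterministic selection, any one configuration given by the theorem shows that the cost is at least $\rho_0(H)$.

For a general selection, draw $f$ and, independently, a uniform full configuration $c$. Let $\prec$ be an order given by the theorem if there is one, and an arbitrary order otherwise. For every $a$,

$$\mathbb E|\Delta_f(c,c_a)|\ge\mathbb E|R_\prec(a)|-\eta N.$$

For some $a$, the right side is at least $\rho(H)-\eta N$. Some fixed $c$ attains at least the average, so the cost is at least $\rho(H)-\eta N$. Finally, $\eta$ can be arbitrarily small. □

## 5 Cost and Size under Binary Constraints

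We now take $r=2$, so that $H$ is a graph. Its shape matters. For instance, a bipartite graph has $\rho\le1+D/2$: put a randomly chosen side first. Other graphs are much worse.

**Theorem 3.**

1. *The complete graph has $\rho=(N+1)/2$ and $\rho_0=N$.*
2. *Every graph of maximum degree $D$ has $\rho\le(e^D-1)/D$.*
3. *For every $d\ge3$, some graph of degree $2d-2$ has $\rho\ge2^d/(8d^2)$.*

**Proof.**

1. In any order, the reachability sets have sizes $N,N-1,\dots,1$. A uniform order gives every device the average.

2. Use a uniform order, as in Nguyen and Onak (2008). At most $D^t$ paths with $t$ edges start at $a$, and each is increasing with probability $1/(t+1)!$. Sum over $t\ge0$.

3. Take a $d$-regular graph $F$ of girth greater than $2^d$, which exists by Erdős and Sachs (1963). Let it have $n$ vertices, and let $H$ be its line graph.

   Fix an order on the edges of $F$ and process them in that order. Each vertex $x$ keeps a set $I(x)$, initially $\{x\}$. Processing $xy$ replaces both $I(x)$ and $I(y)$ by their union. By induction, $I(x)$ is connected by processed edges. Moreover, just after an edge $g$ at $x$ is processed, every member of $I(x)$ is an endpoint of an edge that reaches $g$ in $H$.

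   Call $x$ *large* if its final set has at least $2^{d-1}$ elements, and *small* otherwise. When an edge $xy$ with two small ends is processed, $I(x)$ and $I(y)$ are disjoint, since otherwise $xy$ would close a cycle of length less than $2^d$. By the inequality of arithmetic and geometric means, this step increases
   $$\Phi=\sum_{x\text{ small}}\log|I(x)|$$
   by at least 2. No step decreases $\Phi$, which starts at 0 and ends at most at $n(d-1)$.

   If fewer than $n/(2d)$ vertices were large, more than $n(d-1)/2$ edges would have two small ends, a contradiction. So at least $n/(4d)$ distinct edges are the last edge at a large vertex. Each of them is reachable from at least $2^{d-2}$ edges.

   Since $H$ has $nd/2$ vertices, the average of $|R_\prec(a)|$ is at least $2^d/(8d^2)$ for every order. □

With $\ell=N$, the catalogue of Theorem 1 is exponentially large. To reduce its size, we need sparse graphs in which *short* directed paths connect many pairs, whatever the orientation.

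Let $G$ be a $D$-regular graph on $N$ vertices with adjacency matrix $\mathbf A$. Suppose that all eigenvalues except the largest have absolute value at most $\lambda$. We use the standard mixing inequality

$$\Big|x^\top\mathbf Ay-\frac DN\Big(\sum_vx_v\Big)\Big(\sum_vy_v\Big)\Big|\le\lambda\|x\|_2\|y\|_2.\tag{4}$$

**Lemma 4.** *Let $L=1+\lfloor\log N\rfloor$ and $\varepsilon=1/(128L)$. If $\lambda\le\varepsilon D$, then in every orientation $O$ of $G$ at least $N/6$ vertices $a$ satisfy $|R^{L+1}_O(a)|\ge N/8$.*

**Proof.** Let $V_0$ be the set of vertices of out-degree at least $D/4$. The average out-degree is $D/2$, so $|V_0|\ge N/3$. Let

$$J=\{a\in V_0:|R_O^L(a)\cap V_0|<\varepsilon N\}.$$

We first show that $|J|<N/6$. Suppose otherwise. For $a\in J$, put $z_a(v)=2^{-\mathrm{dist}(a,v)}$ if the directed distance is at most $L$, and $z_a(v)=0$ if it is not.

For $v\in J$, the weight $w(v)=\sum_{a\in J}z_a(v)^2$ lies in $[1,N]$. Hence there are $W\ge1$ and $U\subseteq J$ such that $|U|\ge N/(6L)$ and $W\le w<2W$ on $U$.

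If $u\to v$ is an arc inside $U$, then $z_a(v)\ge z_a(u)/2$ whenever $\mathrm{dist}(a,u)<L$. Therefore

$$\sum_{a\in J}z_a(u)z_a(v)\ge\tfrac12\big(w(u)-N4^{-L}\big)\ge W/4.$$

Let $y_a$ equal $z_a$ on $U$ and 0 elsewhere. Summing over adjacent pairs in $U$ and using (4),

$$\sum_{a\in J}y_a^\top\mathbf Ay_a\ge\frac W4\,\mathbf 1_U^\top\mathbf A\mathbf 1_U\ge\frac W4\,D|U|\Big(\frac{|U|}N-\varepsilon\Big).$$

On the other hand, each $y_a$ is supported on fewer than $\varepsilon N$ vertices. By (4) and the Cauchy–Schwarz inequality,

$$\sum_{a\in J}y_a^\top\mathbf Ay_a\le2\varepsilon D\sum_{a\in J}\|y_a\|_2^2\le4\varepsilon DW|U|.$$

Thus $|U|/N\le17\varepsilon<1/(6L)$, a contradiction.

It follows that $|V_0\setminus J|\ge N/6$. For $a\in V_0\setminus J$, let $X=R_O^L(a)\cap V_0$, and let $Y\subseteq R_O^{L+1}(a)$ be the set of out-neighbors of $X$. Since $|X|\ge\varepsilon N$, inequality (4) gives

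$$\frac{D|X|}4\le\mathbf 1_X^\top\mathbf A\mathbf 1_Y\le D|X|\Big(\frac{|Y|}N+\sqrt\varepsilon\Big).$$

As $\sqrt\varepsilon<1/8$, we obtain $|Y|\ge N/8$. □

**Theorem 4 [Linear Cost from Quasi-Polynomial Data].** *For all sufficiently large $N$, there is a flexible catalogue of size $2^{O(\log^4N)}$, over a graph with $N$ vertices and degree $O(\log^2N)$, for which every selection has cost at least $N/50$.*

**Proof.** A uniformly random $D$-regular graph has $\lambda=O(\sqrt D)$ with high probability when $D=O(N^{2/3})$ (Cook et al. 2018). So Lemma 4 applies to some graph of even degree $D=O(\log^2N)$.

Apply Theorem 1 to this graph with $\ell=L+1$ and $\eta=1/N$. This gives the size bound. For every deterministic $f$, a uniform full configuration $c$ and a uniform device $a$,

$$\mathbb E|\Delta_f(c,c_a)|\ge(1-1/N)\,N/48\ge N/50.$$

Average over the seed, and then fix $c$ and $a$. □

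## 6 Discussion

### 6.1 A Probabilistic Semantics Is Stable

One might suspect that the set of preferred models moves a long way when a vendor leaves. Flexibility already excludes this. On the hard catalogues, even the uniform distribution on that set barely moves.

**Proposition 3.** *In the catalogue of Lemma 2, let $j\in S$. Uniformly random plans for $S$ and for $S\setminus\{j\}$ can be coupled so that they differ on at most $1+\eta$ devices in expectation.*

**Proof.** Let $a$ be the device of $j$, and obtain $S_0$ from $S$ by removing all vendors of $a$. If $m\ge1$ vendors of $a$ are online, Lemma 2(a) gives each plan for $S_0$ a number of extensions within a factor $1\pm1/\Gamma$ of $mqp^d$. Here $d$ depends only on $S_0$.

After forgetting $a$, each of the two distributions therefore dominates $1-2/\Gamma$ times the uniform distribution on the plans for $S_0$. This also holds when no vendor of $a$ is online. So the two plans can be coupled to agree outside $a$ with probability at least $1-2/\Gamma$. Their expected distance is at most $1+2N/\Gamma\le1+\eta$. □

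On the complete graph, each pair of neighboring configurations can thus be coupled at cost arbitrarily close to 1. Yet using one seed for all configurations costs almost $(N+1)/2$, whichever distributions on plans it produces.

### 6.2 Vendors with Few Offers

Under binary constraints, the plans of a flexible catalogue are the maximal independent sets of a graph on the online offers. Censor-Hillel et al. (2016) prove that deleting one vertex changes the random-order greedy maximal independent set in at most one vertex, in expectation. So if each vendor has at most $q$ offers, some selection has cost at most $q$.

Each vendor contributes at most one atom to any model, so one could hope for a constant bound. Theorem 4 excludes even a bound polylogarithmic in $q$, since it forces cost $2^{\Omega(\log^{1/4}q)}$.

The next result shows that the theorem of Censor-Hillel et al. does not extend to constraints of unbounded arity. Its catalogue is not flexible. A selection now picks a maximal weak model of $PS_{max}$, that is, a maximal partial plan, and cost is defined as before.

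**Proposition 4.** *For all large $N$, there is a catalogue with unrestricted scopes, two vendors per device and one offer per vendor, for which every selection of maximal weak models has cost $\Omega(N)$.*

**Proof.** By the Gilbert–Varshamov bound, there is a binary linear code of length $N$, dimension at least $3N/4$ and distance at least $N/25$. Replace any identically zero coordinate by a copy of a nonzero one. Let the two offers for device $v$ be the two values of coordinate $v$, and forbid every tuple that extends to no codeword.

Fix a deterministic selection. At a full configuration $c\in\{0,1\}^N$, the selected partial plan extends to a codeword $z(c)$. By maximality, its domain is the set on which $c$ and $z(c)$ agree. The codeword is unique: if two extensions differed at $v$, one of them would agree with $c$ there, and $v$ could be added. By linearity, the domain has at least $3N/4$ elements.

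So $c$ is within distance $N/4$ of $z(c)$, and each codeword is $z(c)$ for at most $2^{0.82N}$ configurations. A set of $m$ vertices of the cube spans at most $\frac m2\log m$ edges (Harper 1964). Hence at least a fraction $0.18$ of the cube edges $cc'$ have $z(c)\ne z(c')$.

Across such an edge the two domains differ in at least $N/25-1$ devices, while $c$ and $c'$ are separated by one departure and one arrival. The average cost of a departure is therefore at least $0.09(N/25-1)$. Averaging over the seed completes the proof. □

## 7 Related Works

**P2P Semantics and Preferences.** The three semantics and the buyer–vendor scenario are due to Caroprese and Zumpano (2019), who analyze one system at a time. Bikakis et al. (2011) obtain a unique outcome in multi-context systems by ordering the contexts in advance. Our orders are on devices, which amounts to ordering the online vendors in a full configuration. Theorem 2 shows that, for flexible supply systems, no other way of choosing one model has a better worst-case guarantee under churn.

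**History Independence.** A selection is a strongly history-independent solution in the sense of Naor and Teague (2001) and Hartline et al. (2005). The closest earlier result is the upper bound of Censor-Hillel et al. (2016) used in Section 6.2. They also prove a linear lower bound, but it is for deterministic algorithms, and randomization removes it. Our lower bounds allow a seed, and those for flexible catalogues hold where a protocol with memory has worst-case cost 1.

Bender et al. (2026) note that greedy insertion in a canonical order is often efficient, and they improve on it substantially for two-choice load balancing. Theorem 2 identifies a class of problems on which its guarantee cannot be improved for any constraint hypergraph. We know of no earlier characterization of this kind. Buchbinder and Petrank (2006) separate weak from strong history independence in the running time of comparison-based structures. The separation in Section 6.1 concerns the number of changes and assumes no model of computation.

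**Sensitivity.** Varma and Yoshida (2021) measure stability by the earth mover's distance between output distributions. Yoshida and Zhang (2026) use locally testable codes to prove linear lower bounds in that measure, even for approximating satisfiable systems of linear equations. Their instances are much smaller than ours, and Proposition 4 shares their use of codes. However, no lower bound on earth mover's distance can give our bounds for the catalogues of Lemma 2, by Proposition 3. That prescribed distributions on a cube may admit no good simultaneous coupling follows from Khot and Naor (2006). In our setting the selection is also free to choose the distributions.

**Combinatorial Tools.** Orientations minimizing the number of reachable pairs were studied by Hakimi et al. (1997). The local sparsity in Lemma 2 is a first-moment argument in the style of Erdős (1959). The potential in Theorem 3(3) is the familiar doubling argument for gossip.

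## 8 Concluding Remarks and Directions for Further Research

In a flexible supply system, a protocol with memory absorbs every arrival or departure by revising at most one device. Making the model a function of the current peers has a higher price. In the worst case over the data, that price is exactly the reach of the constraint hypergraph, and priority orders attain it under all three weak model semantics.

The exact characterization uses exponentially large catalogues, and Theorem 4 uses quasi-polynomial ones. It remains open whether flexible catalogues of polynomial size with binary constraints can force cost $N^{\Omega(1)}$. In terms of the number $q$ of offers per vendor, the worst-case cost under binary constraints lies between $2^{\Omega(\log^{1/4}q)}$ and $q$.
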